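# Sharp Risk Bounds for the Path Guessing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value $v$ of Pendergrass's Path Guessing Game is an expected fortune. On a binary tree the Guesser can win it with certainty. We determine how much of it she can count on when out-degrees are at most $d\ge3$. On trees with leaf values at least $1$, she can win $v^{\kappa-o(1)}$ with probability tending to one as $v\to\infty$, and no larger exponent works for all such trees. The constant $\kappa$ is explicit: it is $0.145\ldots$ for $d=3$ and is asymptotic to $1/(2d^2)$. For smaller fortunes we find the exact worst-case exponent of the probability of failure. These results extend to $k\le d-2$ guesses per round, and the exponent stays below $1-\log 2$. On strongly connected aperiodic graphs, $\kappa$ is the sharp lower bound for the ratio of the almost-sure growth rate to the growth rate of the expected fortune. For one guess per round, the closure of the set of pairs of these rates is an explicit polygon.

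## 1 Introduction

This paper concerns the risk carried by the Guesser in the *Path Guessing Game* of Pendergrass [1], which generalizes the Lying Oracle Game [2]. A Chooser walks through a directed graph, and before each step the Guesser stakes part of her fortune on the edge he will take. Pendergrass found the largest expected fortune $v$ that she can guarantee. He also observed that at a node with two outgoing edges, one of her optimal wagers removes all risk. We ask how far this observation can be extended to larger out-degrees.

At out-degree three, she may be unable to secure any profit with certainty, and the exponent she can secure with high probability drops from $1$ to $0.145\ldots$. Theorems 2 and 3 give the exact worst-case trade-off between fortune and risk for every bound $d$ on the out-degree. Extra guesses do not repair the loss. A Guesser who may back $d-2$ edges keeps less than $31\%$ of the exponent in the worst case, although with $d-1$ edges she keeps all of it. Theorems 5 and 6 treat the infinite-duration game. There the optimal strategies of [1] can send her fortune to zero almost surely, even though another strategy makes it grow exponentially.

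Almost-sure growth in gambling goes back to Kelly [3]. For a race with known probabilities and unrestricted bets, Bleuler, Lapidoth and Pfister [4] expressed optimal power utilities through Rényi divergences. In the same setting, Arcos, Renner and Oppenheim [5] related risk and reward to the error exponents of hypothesis testing [6]. We use the optimal bet of [4] and the change of measure familiar from [6]. In our setting the outcomes are chosen by an adversary and only a few can be backed, and the main task is to identify the worst game of a given value. The new ingredient is the inequality of Lemma 2.

The closest results on single guesses compare entropy with the probability or frequency of a correct guess. They are due to Tebbe and Dwyer [7] and Feder and Merhav [8], and, for individual sequences, to Fortnow and Lutz [9]. Our proofs use the extremal distributions of [7, 8], and Theorem 6 is modeled on the convex hull argument of [8].

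### 1.1 Description of the Game

Fix integers $d\ge3$ and $1\le k\le d-2$. All graphs are finite and directed, may have loops, and have out-degrees $n_i\le d$. The Guesser starts with one dollar.

At a node of out-degree $n\ge2$, she places stakes on at most $k$ outgoing edges, at odds of $n-1$ to $1$. The game of [1] is the case $k=1$. If she stakes the fraction $w_j$ of her fortune on edge $j$, and the Chooser takes that edge, her fortune is multiplied by $b_j=1-\sum_l w_l+nw_j$. Accordingly, a *bet* is a vector $b\in[0,\infty)^n$ with mean $1$ in which at most $k$ entries exceed the minimum. Every such vector arises, from the stakes $w_j=(b_j-\min b)/n$.

The sizes of the stakes are announced, but their positions are hidden until the Chooser has moved. Both players may randomize and may use the whole past. At a node of out-degree $1$, the Guesser can double her fortune and can do no better. At a terminal node $j$, her fortune is multiplied by a given value $v_j>0$ and the game ends. We write $X_t$ and $F_t$ for the position and fortune after $t$ steps, before any terminal multiplication, and $F$ for the final fortune.

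We need two results from [1]. First, suppose that every node has a path to a terminal node. Such a graph is called *terminating*. The optimal expected fortunes $v_i$ are then positive and satisfy

$$
v_i=2v_j\quad\text{if } n_i=1,\ i\to j,\qquad\qquad \frac1{v_i}=\frac1{n_i}\sum_{j:\,i\to j}\frac1{v_j}\quad\text{if } n_i\ge2. \tag{1}
$$

Second, suppose that the graph is strongly connected and aperiodic. Let $M$ be the matrix with entry $1/\max(n_i,2)$ on each edge $i\to j$ and zero elsewhere. Its Perron eigenvalue $r$ lies in $[1/2,1]$, and under optimal play the expected fortune grows at the exponential rate $\gamma=-\log r$. In this case we let $(1/v_i)$ be a positive right eigenvector of $M$.

In both cases the Chooser's optimal probabilities $p_j$ are proportional to $1/v_j$. They make $\sum_jp_jb_jv_j$ the same for all bets, so the value and $\gamma$ do not depend on $k$.

Logarithms are natural. For a probability vector $p$ of length $n$ and $0<\beta<1$, put

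$$
D(p)=\sum_jp_j\log(np_j),\qquad D_\beta(p)=\frac1{\beta-1}\log\sum_jp_j^\beta n^{\beta-1}.
$$

These are the relative entropy and the Rényi divergence from the uniform distribution, and $D_\beta\to D$ as $\beta\to1$. We write $D(s\|q)$ and $D_\beta(s\|q)$ for the corresponding divergences between Bernoulli distributions with parameters $s$ and $q$.

Let $\lambda_n=\log\frac n{n-1}$, and recall that $(n-1)\lambda_n$ increases to $1$. Our bounds are stated in terms of

$$
A(s)=\frac{D\left(s\,\middle\|\,\frac kd\right)}{\lambda_d},\qquad B(s)=\frac{D\left(s\,\middle\|\,\frac k{d-1}\right)}{\lambda_d},\qquad \frac kd\le s\le\frac k{d-1}.
$$

On this interval $B$ decreases strictly to $0$, while $A$ increases strictly from $0$ to

$$
\kappa=\kappa_{d,k}=1-\frac{(d-k-1)\lambda_{d-k}}{(d-1)\lambda_d}.
$$

In particular $\kappa_{3,1}=0.1452\ldots$, $\ \kappa_{d,1}\sim1/(2d^2)$, and $\kappa_{d,k}\le\kappa_{d,d-2}<1-\log2$.

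## 2 The Game on Fans

Consider one round at a node of out-degree $n\ge2$. By a *move* we mean a random rearrangement of one fixed bet. The announced stakes of a move are deterministic, so they tell the Chooser nothing. The first lemma shows that moves suffice for a risk-averse Guesser.

**Lemma 1 (Announcing the stakes is harmless).** *Let $U(x)=\log x$, or let $U(x)=-x^{-a}$ with $a>0$. Let $z\in\mathbb R^n$. Suppose that for every positive probability vector $p$ there is a positive bet $b$ with $\sum_jp_jU(b_j)\ge\sum_jp_jz_j$. Then there is a move $b$ with positive entries such that $E[U(b_j)]\ge z_j$ for every $j$.*

*Proof.* Let $K$ be the set of vectors $z\in\mathbb R^n$ for which such a move exists.

We first show that $K$ is convex. Take two moves, with underlying bets $b',b''$ written in decreasing order, and with vectors of expected utilities $z',z''$. Then $z'$ is majorized by $U(b')$ and $z''$ by $U(b'')$. Since $U(b')$ and $U(b'')$ are both decreasing, for $0\le\theta\le1$ the vector $\theta z'+(1-\theta)z''$ is majorized by $y=\theta U(b')+(1-\theta)U(b'')$. A vector majorized by $y$ is the mean of a random rearrangement of $y$ [10, Chapter 2]. Apply this random rearrangement to $\theta b'+(1-\theta)b''$, which is again a bet. By concavity of $U$, the resulting move has expected utilities at least $\theta z'+(1-\theta)z''$.

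Next, $K$ is closed. A move that witnesses $z\in K$ satisfies $\sum_jz_j\le(n-1)U(n)+U(\min b)$. Thus $\min b$ stays away from $0$ along a convergent sequence in $K$, and we may pass to a limit of the moves.

If $z\notin K$, there is therefore a vector $p$ with $p\cdot z>\sup_{y\in K}p\cdot y$. Since $K$ is closed under decreasing coordinates, we may take $p$ to be a probability vector. Since $K$ is bounded above, we may mix in a little of the uniform distribution and take $p$ positive. But $K$ contains $U(b)$ for every positive bet $b$, so this contradicts the hypothesis. ∎

We now introduce a parameter $a>0$, which measures aversion to risk, and set $\beta=1/(1+a)$. For $\pi,q\in(0,1)$, define $s^*$ by

$$
\frac{s^*}{1-s^*}=\Big(\frac\pi{1-\pi}\Big)^\beta\Big(\frac q{1-q}\Big)^{1-\beta}.
$$

Expanding the logarithms gives the standard identity

$$
D(s\|q)+\frac1aD(s\|\pi)=D_\beta(\pi\|q)+\frac{1+a}aD(s\|s^*). \tag{2}
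$$

So $D_\beta(\pi\|q)$ is the minimum of the left side over $s$, and the minimizer lies between $q$ and $\pi$. Define

$$
\kappa(a)=\frac1{\lambda_d}D_\beta\Big(\frac k{d-1}\,\Big\|\,\frac kd\Big).
$$

Then $0<\kappa(a)\le\kappa<1$, and $\kappa(a)\to\kappa$ as $a\to0$. Every $s$ strictly between $k/d$ and $k/(d-1)$ is the minimizer $s^*$ for exactly one $a$, and for that $a$,

$$
\kappa(a)=A(s)+B(s)/a. \tag{3}
$$

For a probability vector $p$, let $\bar p$ be obtained by keeping its $k$ largest entries and replacing the others by their average. Ties are broken arbitrarily, and $\bar p=p$ if $n\le k+1$. The Guesser can exploit only $\bar p$. The next lemma bounds what she loses as a result.

**Lemma 2 (Averaging the small entries).** *Let $k+2\le n\le d$ and $a>0$. Put $\beta=1/(1+a)$ and $\beta'=1/(1+a\kappa(a))$. Every probability vector $p$ of length $n$ satisfies*

$$
D_\beta(\bar p)\ge\kappa(a)D_{\beta'}(p)\qquad\text{and}\qquad D(\bar p)\ge\kappa D(p).
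$$

*Proof.* The second inequality follows from the first as $a\to0$. For the first, we may assume by continuity and symmetry that $p_1\ge\dots\ge p_n>0$.

*Step 1: reduction to one parameter.* Write $\|p\|_\beta=(\frac1n\sum_jp_j^\beta)^{1/\beta}$. Since

$$
e^{-aD_\beta(\bar p)}=n\|\bar p\|_\beta,\qquad e^{-a\kappa(a)D_{\beta'}(p)}=n\|p\|_{\beta'}, \tag{4}
$$

the claim is the homogeneous inequality $\|\bar p\|_\beta\le\|p\|_{\beta'}$. Replace each of $p_1,\dots,p_k$ by their power mean of order $\beta$. They remain the largest entries, and the left side is unchanged. The right side does not increase, because $\beta'\ge\beta$. After rescaling, we may therefore assume that

$$
p_1=\dots=p_k=\frac{n-1+\tau}{n(n-1)}
$$

for some $\tau\ge0$. Put

$$
\pi_n(\tau)=\frac{k(n-1+\tau)}{n(n-1)},\qquad R_n(\tau)=D_\beta\big(\pi_n(\tau)\,\|\,k/n\big).
$$

Then $D_\beta(\bar p)=R_n(\tau)$. Jensen's inequality gives $D_{\beta'}(p)\le D(p)$, so it suffices to prove

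$$
R_n(\tau)\ge\kappa(a)D(p). \tag{5}
$$

This is trivial if $\tau=0$.

*Step 2: comparison of out-degrees.* Let $\Delta_n(\sigma,\rho)=D(\pi_n(\sigma)\|\pi_n(\rho))$. Its second derivative in $\sigma$ is

$$
I_n(\sigma)=\frac k{(n-1+\sigma)\big((n-1)(n-k)-k\sigma\big)}.
$$

Taylor's formula and (2) give

$$
\Delta_n(\sigma,\rho)=(\sigma-\rho)^2\int_0^1(1-\theta)\,I_n\big(\rho+\theta(\sigma-\rho)\big)\,d\theta, \tag{6}
$$

$$
R_n(\tau)=\min_{0\le\sigma\le\tau}\Big[\Delta_n(\sigma,0)+\frac1a\Delta_n(\sigma,\tau)\Big]. \tag{7}
$$

For $0\le\sigma\le1$ we have

$$
\frac{k\lambda_n}{I_n(\sigma)}=(n-1+\sigma)\cdot\Big(n-k-\frac{k\sigma}{n-1}\Big)\cdot(n-1)\lambda_n,
$$

and all three factors are positive and increasing in $n\ge k+2$. Thus $I_n/\lambda_n\ge I_d/\lambda_d$ on $[0,1]$. By (6) and (7),

$$
R_n(1)\ge\frac{\lambda_n}{\lambda_d}R_d(1)=\kappa(a)\lambda_n. \tag{8}
$$

*Step 3: the case $\tau\ge1$.* By (2) and the joint convexity of relative entropy, $R_n$ is convex. As $R_n(0)=0$, we get $R_n(\tau)\ge\tau R_n(1)$. On the other hand,

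$$
D(p)\le\log(np_1)=\log\Big(1+\frac\tau{n-1}\Big)\le\tau\lambda_n.
$$

Together with (8), these give (5).

*Step 4: the case $0<\tau<1$.* Put

$$
\psi=\frac{2(n-1)}n(1-\tau)+\tau,\qquad c=\frac k{(n-1)(n-k)}\le c_0=\frac{n-2}{2(n-1)}.
$$

The function $(1-y)/(1-\tau y)$ decreases on $[0,1]$. Hence, for $0\le\theta\le1$,

$$
\frac{I_n(\tau\theta)}{I_n(\theta)}\ge\frac{1-c\theta}{1-\tau c\theta}\ge\frac{1-c_0}{1-\tau c_0}=\frac1\psi.
$$

By (6), $\Delta_n(\tau\sigma,\tau\rho)\ge\tau^2\Delta_n(\sigma,\rho)/\psi$ for $\sigma,\rho\in[0,1]$. Now (7) and (8) give

$$
R_n(\tau)\ge\kappa(a)\lambda_n\tau^2/\psi. \tag{9}
$$

No entry of $p$ exceeds $p_1$. So $p$ lies in the simplex whose vertices are the rearrangements of $(p_1,\dots,p_1,(1-\tau)/n)$. By convexity and Taylor's formula,

$$
D(p)\le D\Big(\frac{1-\tau}n\,\Big\|\,\frac1n\Big)=\frac{\tau^2}{H(\tau)},\qquad\text{where}\quad\frac1{H(\tau)}=\int_0^1\frac{(1-\theta)\,d\theta}{(n-1+\tau\theta)(1-\tau\theta)}.
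$$

Each denominator is a concave function of $\tau$, and a weighted harmonic mean is concave and increasing in its arguments. Hence $H$ is concave on $[0,1]$. Its endpoint values are $H(0)=2(n-1)$ and $H(1)=1/\lambda_n$. Since $\lambda_n\ge1/n$,

$$
H(\tau)\ge2(n-1)(1-\tau)+\tau/\lambda_n\ge\psi/\lambda_n.
$$

Thus $D(p)\le\lambda_n\tau^2/\psi$, and (9) gives (5). ∎

**Theorem 1 (Cautious play on fans).** *Let $2\le n\le d$ and $a>0$, and let $x\in(0,\infty)^n$ have mean $1$. There is a move $b$ with positive entries such that*

$$
E[b_j^{-a}]\le x_j^{-a\kappa(a)}\qquad\text{for every } j.
$$

*Proof.* If $n\le k+1$, every nonnegative vector of mean $1$ is a bet. We take $b_j=1+\kappa(a)(x_j-1)$, which is at least $x_j^{\kappa(a)}$.

Suppose that $n\ge k+2$, and let $p$ be a positive probability vector. The vector $b$ of mean $1$ proportional to $(\bar p_j^{\,\beta})$ is a bet, and it is constant on the averaged entries. Therefore

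$$
\sum_jp_jb_j^{-a}=\sum_j\bar p_jb_j^{-a}=n\|\bar p\|_\beta\le n\|p\|_{\beta'}\le\sum_jp_jx_j^{-a\kappa(a)}.
$$

The first inequality is Lemma 2 in the form given by (4). The second is Hölder's inequality, applied to $p_j^{\beta'}=(p_jx_j^{-a\kappa(a)})^{\beta'}x_j^{1-\beta'}$. Lemma 1 now supplies the move. ∎

## 3 The Game on Trees

At a node $i$ of out-degree at least $2$, the numbers $x_j=v_i/v_j$ have mean $1$, by (1). The *cautious strategy* with parameter $a$ plays the move of Theorem 1 for this $x$, with fresh randomness in each round. At nodes of out-degree $1$ it doubles the fortune.

**Theorem 2 (Fortune and risk on trees).** *Consider a tree with leaf values at least $1$ and root value $v$. For every $s\in(\frac kd,\frac k{d-1})$ there is a cautious strategy such that, against every strategy of the Chooser,*

$$
\operatorname{Prob}\big(F\le v^{A(s)}\big)\le v^{-B(s)}.
$$

*Proof.* Choose $a$ as in (3), and let

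$$
Y_t=\big(F_t\,v_{X_t}^{\kappa(a)}\big)^{-a},
$$

stopped when a leaf is reached. Given the past, the Chooser's edge is independent of the arrangement of the bet. So Theorem 1 shows that $Y_t$ does not increase in conditional mean at a node of out-degree at least $2$. At a node of out-degree $1$, it is multiplied by $2^{-a(1-\kappa(a))}\le1$. Hence $Y_t$ is a supermartingale.

At a leaf $j$ we have $v_j\ge v_j^{\kappa(a)}$. It follows that $E[F^{-a}]\le Y_0=v^{-a\kappa(a)}$. By Markov's inequality and (3), the probability in question is at most $v^{aA(s)-a\kappa(a)}=v^{-B(s)}$. ∎

Letting $s$ approach $k/(d-1)$ slowly as $v\to\infty$, we see that the Guesser wins at least $v^{\kappa-o(1)}$ with probability tending to one. The bound does not depend on the size or height of the tree.

Can either exponent be improved? Define a tree $\mathcal T_t$ as follows. Start with the complete $(d-1)$-ary tree of height $t$, and call its nodes *ordinary*. Give each of its internal nodes one more child, from which a path of $t$ further edges leads to a leaf. Give every leaf the value $1$.

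**Theorem 3 (The worst trees).** *Let $v$ be the value of $\mathcal T_t$, and let the Chooser always pick a uniformly random ordinary child. Fix $s\in(\frac kd,\frac k{d-1})$ and $\varepsilon>0$. As $t\to\infty$ we have $v\to\infty$ and, uniformly over the Guesser's strategies,*

$$
\operatorname{Prob}\big(F\le v^{A(s)}\big)\ge v^{-B(s)-o(1)},\qquad\operatorname{Prob}\big(F\le v^{\kappa+\varepsilon}\big)\to1.
$$

*Proof.* Let $V=e^{t\lambda_d}$, so that $V\le 2^t$. Each extra child has value $2^t$, and (1) gives $1/v=V^{-1}+(1-V^{-1})2^{-t}$. Thus $V/2\le v\le V$.

Fix a strategy of the Guesser. Once her bet $b$ for a round has been placed, choose by some fixed rule a set $S$ of $k$ ordinary children that includes every ordinary child at which $b$ exceeds its minimum. For $0<q<1$, let $P_q$ be the law of the play when the next node is uniform on $S$ with probability $q$, and otherwise uniform on the other $d-1-k$ ordinary children. These are auxiliary measures, and the actual law is $P_{k/(d-1)}$.

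Under $P_{k/d}$, the conditional mean of the multiplier in each round is

$$
\frac1d\sum_{j\in S}b_j+\frac{d-k}d\min b\le1.
$$

So $F$ has expectation at most $1$ under $P_{k/d}$.

Let $W$ count the rounds in which the next node lies in $S$. Under $P_\sigma$ it is binomial with parameters $t$ and $\sigma$, whatever the Guesser's strategy, and

$$
\frac{dP_\sigma}{dP_q}=\Big(\frac\sigma q\Big)^W\Big(\frac{1-\sigma}{1-q}\Big)^{t-W}.
$$

Fix $\sigma\in(\frac kd,\frac k{d-1}]$ and $\delta>0$. By the law of large numbers, the event

$$
\mathcal E=\Big\{\frac{dP_\sigma}{dP_{k/d}}\le V^{A(\sigma)+\delta},\quad\frac{dP_\sigma}{dP_{k/(d-1)}}\le V^{B(\sigma)+\delta}\Big\}
$$

has $P_\sigma$-probability tending to $1$. The first condition in $\mathcal E$ and Markov's inequality under $P_{k/d}$ give $P_\sigma(\mathcal E,\ F>V^{A(\sigma)+2\delta})\le V^{-\delta}$. Hence, uniformly in the strategy,

$$
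P_\sigma\big(\mathcal E,\ F\le V^{A(\sigma)+2\delta}\big)\to1. \tag{10}
$$

Taking $\sigma=k/(d-1)$ and $\delta<\varepsilon/2$ proves the second assertion.

For the first, take $\sigma<s$ and $\delta$ so small that $A(\sigma)+2\delta<A(s)$. By (10) and the second condition in $\mathcal E$,

$$
\operatorname{Prob}\big(F\le v^{A(s)}\big)\ge(1-o(1))V^{-B(\sigma)-\delta}.
$$

Now let $\delta\to0$ and $\sigma\to s$. ∎

On $\mathcal T_t$ no profit at all is certain. In each round some ordinary child lies outside $S$, and its multiplier is $\min b\le1$.

## 4 The Game on Terminating Graphs

The cautious strategy is defined on any terminating graph, since it uses only (1). The duration of play is now unbounded, but this does not add to the risk.

**Theorem 4 (Fortune and risk on terminating graphs).** *Consider a terminating graph with terminal values at least $1$, and let $v$ be the value of the initial node. For every $s\in(\frac kd,\frac k{d-1})$ there is a cautious strategy such that, against every strategy of the Chooser,*

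$$
\operatorname{Prob}\big(\text{the game ends and } F\le v^{A(s)}\big)\le v^{-B(s)}.
$$

*Neither exponent can be increased while the other is kept fixed.*

*Proof.* The process $Y_t$ in the proof of Theorem 2 is still a nonnegative supermartingale. By the maximal inequality and (3),

$$
\operatorname{Prob}\big(F_t\,v_{X_t}^{\kappa(a)}\le v^{A(s)}\text{ for some } t\big)\le v^{-B(s)}.
$$

This event contains the one in the statement. The last assertion follows from Theorem 3, because $A$ is continuous and strictly increasing and $B$ is strictly decreasing. ∎

The argument applies outside graphs as well. Suppose that a gambler with no limit on the number of guesses uses positive multiplier vectors of mean $1$ on at most $d$ outcomes, and has fortune $K_t$ with $K_0=1$. A Guesser who applies Theorem 1 to each of these vectors makes $(K_t^{\kappa(a)}/F_t)^a$ a supermartingale. With probability at least $1-\varepsilon$, she then has $F_t>\varepsilon^{1/a}K_t^{\kappa(a)}$ for all $t$.

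## 5 Strongly Connected Graphs and Almost-Sure Growth

In this section graphs are strongly connected and aperiodic. For a probability vector $p$ on the edges leaving node $i$, define

$$
c_i(p)=D(\bar p),\qquad e_i(p)=D(p)\qquad\text{if } n_i\ge2,
$$

and $c_i=e_i=\log2$ if $n_i=1$. These functions are continuous and take values in $[0,\log d]$.

When $n_i\ge2$, every positive bet satisfies

$$
\sum_jp_j\log b_j\le c_i(p). \tag{11}
$$

Indeed, the sum is largest when $b$ is ordered like $p$. It then equals $\sum_j\bar p_j\log b_j$, which is at most $D(\bar p)$ by Gibbs' inequality. If $p$ is positive, the bet $b=n_i\bar p$ gives equality.

A *stationary pair* $(\mu,P)$ consists of a transition matrix $P$ supported on the edges and an invariant distribution $\mu$ of $P$. We denote the rows of $P$ by $P_i$.

**Theorem 5 (The almost-sure growth rate).** *Let $g=\min\sum_i\mu_ic_i(P_i)$, where the minimum is over stationary pairs.*

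1. *The Guesser has a positional strategy under which $\liminf t^{-1}\log F_t\ge g$ almost surely, against every Chooser.*
2. *The Chooser has a positional strategy under which $\limsup t^{-1}\log F_t\le g$ almost surely, against every Guesser.*
3. *We have $\kappa\gamma\le g\le\gamma$, and the constant $\kappa$ cannot be increased.*

*Proof.* We first use the standard vanishing discount argument to find a number $g'$ and a vector $h$ with

$$
g'+h_i=\min_p\Big[c_i(p)+\sum_jp_jh_j\Big]\qquad\text{for all } i. \tag{12}
$$

For $0<\delta<1$, the contraction principle gives a solution of $h_i^\delta=\min_p[c_i(p)+\delta\sum_jp_jh_j^\delta]$, and $0\le(1-\delta)h_i^\delta\le\log d$. Taking $p$ to be a point mass shows that $h_i^\delta\le h_j^\delta+\log d$ whenever $i\to j$. By strong connectivity, the differences $h_i^\delta-h_1^\delta$ are bounded independently of $\delta$. Along a suitable sequence $\delta\to1$ they converge to numbers $h_i$, while $(1-\delta)h_1^\delta$ converges to a number $g'$. These satisfy (12).

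Averaging (12) against a stationary pair gives $g'\le\sum_i\mu_ic_i(P_i)$, with equality when the rows of $P$ are minimizers. So $g'=g$.

At a node with $n_i\ge2$, apply Lemma 1 with $U=\log$ and $z_j=g+h_i-h_j$. Its hypothesis holds by (12) and the equality case of (11). Let the Guesser play the resulting moves, and double at nodes of out-degree $1$. Then $\log F_t+h_{X_t}-gt$ is a submartingale with bounded increments. The strong law for martingales gives the first assertion.

Now let the Chooser use minimizers in (12), and fix $0<\varepsilon<1$. Let $F_t^\varepsilon$ be the fortune computed along the same play with each bet $b$ replaced by the bet $(1-\varepsilon)b+\varepsilon\mathbf 1$, and with doubling at nodes of out-degree $1$. Then $F_t\le(1-\varepsilon)^{-t}F_t^\varepsilon$. By (11) and (12), $\log F_t^\varepsilon+h_{X_t}-gt$ is a supermartingale with bounded increments. Applying the strong law and letting $\varepsilon\to0$ gives the second assertion.

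For the third, the eigenvector equation for $(1/v_i)$ and Gibbs' inequality give

$$
\gamma+\log v_i=\min_p\Big[e_i(p)+\sum_jp_j\log v_j\Big].
$$

Averaging as before, we obtain

$$
\gamma=\min_{(\mu,P)}\sum_i\mu_ie_i(P_i). \tag{13}
$$

Convexity of $D$ gives $c_i\le e_i$, with equality if $n_i\le k+1$. Lemma 2 gives $c_i\ge\kappa e_i$ at the other nodes. Hence $\kappa\gamma\le g\le\gamma$. Sharpness is shown in the next example. ∎

**Example 1.** Take a *core* of $d-1$ nodes and a path $z_1\to\dots\to z_L$. Join each core node to all core nodes, itself included, and to $z_1$. Join $z_L$ to one core node.

The Perron eigenvector is constant on the core. If it equals $1$ there, it equals $\eta=(2r)^{-L}$ at $z_1$, and $dr=d-1+\eta$. Thus $r\ge2/3$ and $\eta\le(3/4)^L$, so $\gamma\to\lambda_d$ as $L\to\infty$. The uniform walk on the core shows that

$$
g\le D\Big(\frac k{d-1}\,\Big\|\,\frac kd\Big)=\kappa\lambda_d.
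$$

Therefore $g/\gamma\to\kappa$.

Now let $k=1$, and let both players use the optimal strategies of [1]. From the core, the Chooser moves to $z_1$ with probability $p_{\min}=\eta/(d-1+\eta)$, and no edge has probability above $1/2$. The Guesser wagers $1-\xi dp_{\min}$, where $\xi\in[0,1]$ is a fixed parameter. The choice $\xi=1$ is the minimum risk strategy of [1].

She is wrong with probability at least $1/2$, and then keeps at most the fraction $d\eta$ of her fortune. Group each round in the core with the trip along the path that may follow it. These blocks have independent, identically distributed multipliers and lengths, and their mean length tends to $1$ as $L\to\infty$. Once $d\eta<1$, the mean logarithm of the multiplier of a block is at most

$$
\log d+\tfrac12\log(d\eta)+\eta L\log2,
$$

which tends to $-\infty$. So for large $L$, every one of these strategies sends $F_t$ to zero almost surely, at an exponential rate that can be made arbitrarily large. On the same graph, the strategy of Theorem 5 makes $F_t$ grow exponentially. ∎

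Which pairs $(\gamma,g)$ can occur in the original game? For $2\le n\le d$ and $1\le m\le n$, let

$$
Q_{n,m}=\Big(\log\frac nm,\ D\Big(\frac1m\,\Big\|\,\frac1n\Big)\Big),
$$

and let $\Pi_d$ be the convex hull of these points. For instance, $\Pi_3$ is the triangle with vertices $(0,0)$, $(\log\frac32,\frac12\log\frac98)$ and $(\log3,\log3)$.

**Theorem 6 (The possible pairs of rates).** *Let $k=1$. The closure of the set of pairs $(\gamma,g)$, over strongly connected aperiodic graphs of out-degree at most $d$, is $\{(x,y)\in\Pi_d:x\le\log2\}$.*

*Proof.* The points $Q_{n,m}$ satisfy $0\le y\le x\le\log d$, and they include $(0,0)$ and $(\log d,\log d)$. So $\Pi_d$ is the region between the diagonal and the graph of a convex nondecreasing function $\Phi$ on $[0,\log d]$.

We claim that $c_i(p)\ge\Phi(e_i(p))$. If $n_i=1$, then $(e_i,c_i)=Q_{2,1}$. Otherwise write $n=n_i$ and $z=\max_jp_j$, and choose $m\le n-1$ with $\frac1{m+1}\le z\le\frac1m$. Then $c_i(p)=y(z)$, where $y(z)=D(z\|1/n)$. The vector $p$ is majorized by $(z,\dots,z,1-mz,0,\dots,0)$, so

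$$
e_i(p)\le x(z):=\log n+mz\log z+(1-mz)\log(1-mz).
$$

As $z$ runs from $z_0=\frac1{m+1}$ to $\frac1m$, the curve $(x(z),y(z))$ runs from $Q_{n,m+1}$ to $Q_{n,m}$. We have $x'(z_0)=0$, $y'(z_0)\ge0$ and $x''>0$, and

$$
\frac{y''(z)}{x''(z)}=\frac{1-mz}{m(1-z)}
$$

is nonincreasing. Thus both terms of the slope

$$
\frac{y'(z)}{x'(z)}=\frac{y'(z_0)}{x'(z)}+\frac{\int_{z_0}^zy''}{\int_{z_0}^zx''}
$$

are nonincreasing. The curve is therefore concave and lies on or above its chord. This gives $y(z)\ge\Phi(x(z))\ge\Phi(e_i(p))$, as claimed.

The claim, Jensen's inequality and (13) give $g\ge\Phi(\gamma)$. Since also $g\le\gamma\le\log2$, every pair lies in the stated set.

For the converse, let $(\bar x,\bar y)$ be the average of a list $Q_{n_1,m_1},\dots,Q_{n_J,m_J}$, with $0<\bar x<\log2$. Such averages are dense in the stated set. Take disjoint layers $V_1,\dots,V_J$, indexed modulo $J$, with $|V_{l+1}|=m_l$. Add a path $z_1\to\dots\to z_L$ with $L\ge d$, and join $z_L$ to a node of $V_1$. Join each node of $V_l$ to all of $V_{l+1}$ and to the first $n_l-m_l$ nodes of the path.

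Since $\bar x>0$, some $l$ has $n_l>m_l$. The graph is then strongly connected and has cycles of lengths $J$ and $L+l$. Let $L\to\infty$ through values for which these lengths are coprime, so that the graph is aperiodic.

The uniform walk through the layers shows that $\gamma\le\bar x$ and $g\le\bar y$. In any stationary pair, the total flow from the layers into the path equals the mass of each of $z_d,\dots,z_L$. It is therefore at most $1/(L-d+1)$.

Take minimizing pairs for $g$, and consider any subsequence along which the masses and rows of the layer nodes converge. In the limit all layers have the same mass, and every row of positive mass in $V_l$ is supported on $V_{l+1}$. Such a row has $c_i\ge D(1/m_l\|1/n_l)$ and $e_i\ge\log(n_l/m_l)$. The remaining mass lies on the path, where $c_i=e_i=\log2\ge\bar x\ge\bar y$. Hence $\liminf g\ge\bar y$. The same argument with minimizing pairs for (13) gives $\liminf\gamma\ge\bar x$. Thus $(\gamma,g)\to(\bar x,\bar y)$. ∎

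## 6 The Lying Oracle Game

We close with the Lying Oracle Game [2], played with a $d$-sided die in place of a coin. The die is rolled $t$ times. The Oracle knows the outcomes and announces a face before each roll. His errors, taken modulo $d$, must form a word in a known nonempty set $\mathcal L\subseteq\mathbb Z_d^t$. Before each announcement, the Bettor backs at most $k$ possible errors at odds of $d-1$ to $1$, revealing only the sizes of her stakes.

Her optimal expected fortune is $v=d^t/|\mathcal L|$. She attains it by staking everything, round after round, on a uniformly random word of $\mathcal L$. The Oracle holds her to it by choosing his word uniformly, because the final fortunes of any deterministic strategy sum to $d^t$ over all words.

**Theorem 7 (Fortune and risk against an Oracle).** *For every $\mathcal L$ and every $s\in(\frac kd,\frac k{d-1})$, the Bettor has a strategy with $\operatorname{Prob}(F\le v^{A(s)})\le v^{-B(s)}$ against every Oracle.*

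*Proof.* Let $N(\omega)$ count the words of $\mathcal L$ that begin with $\omega$. Give each prefix with $N(\omega)>0$ the value $d^{t-|\omega|}/N(\omega)$. The vector $x_j=dN(\omega j)/N(\omega)$ has mean $1$, but it may have zero entries. Apply Theorem 1 to positive vectors of mean $1$ tending to $x$, and take a convergent subsequence of the moves. By Fatou's lemma, the limiting move satisfies $E[b_j^{-a}]\le x_j^{-a\kappa(a)}$ whenever $x_j>0$. The Oracle can choose only such $j$, so the proof of Theorem 2 applies. ∎

**Example 2.** Suppose that the Oracle always lies, so that $\mathcal L=\{1,\dots,d-1\}^t$ and $v=(d/(d-1))^t$. If he picks his lies uniformly, the play is exactly that in the proof of Theorem 3. So as $t\to\infty$, neither exponent in Theorem 7 can be improved.

With a coin, an Oracle who always lies is as useful as one who always tells the truth. With a die and at most $d-2$ guesses, he gives the worst trade-off between the two exponents that any set of lying patterns can give. For a three-sided die and one guess, the Bettor's optimal expected fortune grows by the factor $3/2$ per roll, while the best growth factor she can secure with high probability is $\sqrt{9/8}=1.0606\ldots$. ∎
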